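# Guaranteed profit from storage arbitrage when prices are announced with fixed notice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction of its perfect-foresight profit an energy store can be sure of earning when prices are arbitrary and are announced every $L$ periods with $h$ periods' notice. The store starts and ends empty. For $h\le L$, as with day-ahead prices, we find the answer exactly and give an algorithm which attains it. For a lossless price-taking store which fills or empties in $n\ge1$ periods, and for even $h$, the fraction is $\min\{h/n,\,2h/(2h+n-1)\}$. We also treat unequal input and output rates. Inefficiency and market impact require an additive correction, whose best coefficient we determine. For the lossless price-taker with equal rates, we show that policies using only the order of the prices can guarantee exactly $h/(h+n-1)$, and we give upper and lower bounds for general policies when $h>L$.

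## I. Introduction

How much of the value of a store survives if its owner learns prices only a fixed time ahead? Cruise, Gibbens and Zachary [1] solve the arbitrage problem for a store with capacity and rate constraints when all prices are known. Their solution is local in time: each decision typically needs only a short stretch of the future. However, the length of that stretch is determined by the prices themselves. An operator has to work with whatever notice the market gives. For example, if each day's prices are published at 13:00 on the previous day, the known future shrinks to eleven hours just before each announcement.

The horizons needed for exact optimality are studied further in [2], [3]; see [4] for the wider literature. Prat et al. [3] show that no sufficient horizon need exist, and that planning over too short a horizon can lose money. Given bounds on future prices, they also bound the loss from a single planning decision. Worst-case ratios for related trading and storage problems likewise depend on the range of prices [5], [6]. Additive bounds for control with lookahead and rate constraints are given in [7]. For comparisons with perfect foresight when prices are independent random variables, see [8]–[10].

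We make no assumption about the size or distribution of prices. One might then expect that nothing can be guaranteed. In fact a lossless price-taking store can always secure a fixed fraction of its value. Roughly, the right level for the store can stay in doubt for long only if prices oscillate in the meantime. The store profits from the oscillation, and this profit pays for its mistakes.

Our main conclusions are as follows.

(i) When the notice is no longer than the interval between announcements, the best guaranteed fraction for such a store is given by an explicit formula. For general convex costs the same fraction is attained after a deduction at each announcement, and we find the best coefficient for this deduction.

(ii) Confining prices to a bounded interval does not increase the fraction, even if a fixed total shortfall is forgiven.

(iii) For a lossless price-taker, the perfect-foresight solution depends only on the order of the prices, but the best guarantee in general needs their values. With equal rates and long notice, a policy using only the order needs about twice the notice.

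To our knowledge, no tight multiplicative guarantee for this problem was previously known.

Section II formulates the problem and identifies the limits on what may be guaranteed. Section III gives an algorithm which attains them. Section IV treats the price-taking store in more detail, including more frequent announcements. Section V discusses what remains open.

## II. Problem formulation and characterisation of guarantees

We use the model of [1]. The store has capacity $E>0$ and finite input and output rates $P_i,P_o>0$. Write $S_t$ for its level at time $t$ and $x_t=S_t-S_{t-1}$ for its trade. A path of levels is *admissible* if
$$0\le S_t\le E,\qquad x_t\in X:=[-P_o,P_i]$$
throughout. A path on $[0,T]$ is *feasible* if in addition $S_0=S_T=0$.

The trade $x$ at time $t$ costs $C_t(x)$, where $C_t$ is convex and Lipschitz on $X$ and $C_t(0)=0$. The profit of a path is $\Pi=-\sum_tC_t(x_t)$. The *value* $V\ge0$ is the greatest profit of a feasible path.

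The *spread* $\sigma_t$ is the difference between the largest and smallest slopes of $C_t$ on $X$. For a price-taking store it is the buying price less the selling price. If the store is also lossless, then $C_t(x)=p_tx$ and $\sigma_t=0$. We call such costs *linear*.

Fix integers $L,h\ge1$. The controller knows $T$. At each time $kL$, $k\ge0$, it knows the cost functions up to time $(k+1)L+h$ and must fix the next $L$ trades. A *policy* is a rule for doing so which always produces a feasible path. Randomisation does not help, since the mean path of a randomised policy is feasible and earns at least the expected profit.

For $k\ge1$ with $kL+h<T$, call
$$I_k=\{kL+1,\dots,kL+h\}$$
the $k$th *overlap*. Its costs are known before the announcement at time $kL$, but its trades are chosen afterwards. The overlaps are disjoint when $h\le L$. Put
$$\bar\sigma_k=\max_{t\in I_k}\sigma_t,\qquad \Gamma=\sum_k\bar\sigma_k .$$
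A policy has *guarantee* $(\alpha,\beta)$ if, for every $T$ and every sequence of cost functions,
$$\Pi\ge\alpha V-\beta\Gamma. \tag{1}$$
For linear costs this reads $\Pi\ge\alpha V$.

The best value of $\alpha$ is determined by the ways of trading at full rate throughout an overlap. Given a *pattern* $A\subseteq\{1,\dots,h\}$, let $G_0=0$, and let $G_t-G_{t-1}$ equal $P_i$ for $t\in A$ and $-P_o$ otherwise. Define
$$a=P_i|A|,\qquad b=P_o(h-|A|),\qquad r=\max_{0\le t\le h}G_t-\min_{0\le t\le h}G_t .$$
Thus the pattern buys $a$, sells $b$, and needs capacity $r$. Put
$$w=(\sqrt a+\sqrt b)^2=\inf_{0<q<1}\Bigl(\frac a{1-q}+\frac bq\Bigr), \tag{2}$$
and
$$\rho=\min_A\ \frac{w}{w+(E-r)^+}. \tag{3}$$
Closed forms for $\rho$ are given in Section IV.

**Theorem 1.** *Suppose that $h\le L$, and let $\alpha>0$ and $\beta\ge0$. There is a policy with guarantee $(\alpha,\beta)$ if and only if*
$$\alpha\le\rho\qquad\text{and}\qquad\beta\ge\alpha E/4 .$$

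*Proof.* We prove necessity here. Sufficiency is established by the construction of Section III.

Clearly $\alpha\le1$, so it is enough to consider patterns with $r<E$. Fix such a pattern $A$ and put
$$s^1=E-\max_tG_t,\qquad s^0=-\min_tG_t .$$
The paths $s^1+G$ and $s^0+G$ are admissible, and $s^1-s^0=E-r$.

Choose a multiple $\tau$ of $L$ with $\tau P_i\ge E$, and choose $T$ with $(T-\tau-h)P_o\ge E$. Let $0<q<1$, and consider the following linear costs. The price is $q$ up to time $\tau$. At time $\tau+t$, for $1\le t\le h$, it is $0$ if $t\in A$ and $1$ otherwise. Thereafter it is either always $1$ or always $0$. A policy has the same level $s=S_\tau$ in both cases.

Since the trades sum to zero, the profit in the first case is $\sum_t(1-p_t)x_t$. The policy therefore earns at most $(1-q)s+a$, while a path through $s^1+G$ earns $(1-q)s^1+a$. In the second case the policy earns at most $b-qs$, while a path through $s^0+G$ earns $b-qs^0$. Hence
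$$(1-q)s+a\ge\alpha\bigl((1-q)s^1+a\bigr),\qquad b-qs\ge\alpha(b-qs^0). \tag{4}$$
Divide these by $1-q$ and $q$ respectively, and add. With $u=a/(1-q)+b/q$ we obtain
$$u\ge\alpha(u+E-r).$$
By (2) and (3), $\alpha\le\rho$.

For the condition on $\beta$, take $q=1/2$ and replace the costs on this overlap by $C_t(x)=x^+$. Then $\Gamma=1$. In the first case the policy earns at most $s/2$, while $V\ge E/2$. In the second it earns at most $-s/2$, while $V\ge0$. Adding the two instances of (1) gives $2\beta\ge\alpha E/2$. ∎

The example above involves a single decision. The next result shows that its effect can be made to accumulate, even when prices are bounded.

**Theorem 2.** *Let $L,h\ge1$ be arbitrary, let $\alpha>\rho$, and let $c<c'$. For every policy, $\alpha V-\Pi$ is unbounded above as $T$ and the linear prices $p_t\in[c,c']$ vary.*

*Proof.* For $\alpha>1$ this is immediate, since $V$ is unbounded. Otherwise choose $A$ and $q$ as above so that $\gamma:=\alpha(u+E-r)-u>0$.

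Let $Z_0=(c+c')/2$, let $d=(c'-c)/2$, and let $0<\epsilon<d$. Put $\epsilon_j=\epsilon$ if $|Z_{j-1}-Z_0|\le d-\epsilon$, and $\epsilon_j=0$ otherwise. Define a martingale in $[c,c']$ by
$$Z_j=\begin{cases}Z_{j-1}+(1-q)\epsilon_j&\text{with probability }q,\\ Z_{j-1}-q\epsilon_j&\text{with probability }1-q.\end{cases}$$

Let $N$ be a multiple of $L$ with $(N-h)\min(P_i,P_o)\ge E$, and let $T=(m+1)N$. For $1\le j\le m$ and $1\le t\le h$, let the price at time $jN+t$ be the lower of the two possible values of $Z_j$ if $t\in A$, and the higher otherwise. At all other times in $(jN,(j+1)N]$, $0\le j\le m$, let it be $Z_j$. Summation by parts gives, for every feasible path,
$$\Pi=\sum_{j=1}^m\Bigl[S_{jN}(Z_j-Z_{j-1})+\sum_{t=jN+1}^{jN+h}(Z_j-p_t)x_t\Bigr].$$

Under a policy, $S_{jN}$ is determined by $Z_0,\dots,Z_{j-1}$. Given these, the $j$th bracket has mean at most
$$\epsilon_j\bigl(qa+(1-q)b\bigr)=\epsilon_jq(1-q)u .$$
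With foresight the store may follow $s^1+G$ when $Z$ is to rise and $s^0+G$ when it is to fall. The mean is then $\epsilon_jq(1-q)(u+E-r)$. Therefore
$$\mathbb E[\alpha V-\Pi]\ge\gamma q(1-q)\,\mathbb E\sum_{j=1}^m\epsilon_j=\frac\gamma\epsilon\,\mathbb E(Z_m-Z_0)^2 .$$
The bounded martingale $Z$ converges almost surely, so eventually $\epsilon_j=0$. As $m\to\infty$, the right side thus has limit at least $\gamma(d-\epsilon)^2/\epsilon$. This is arbitrarily large for small $\epsilon$. ∎

## III. Algorithm

Throughout this section $h\le L$ and $0<\alpha\le\rho$. The store will keep pace with a copy of the perfect-foresight store scaled down by the factor $\alpha$. This leaves some of its power spare, which it uses during each overlap to correct its level after the announcement. Preserving a target ratio against every continuation of the prices is the idea behind the threat-based rules of [5]. What has to be shown here is that one level serves all continuations at once.

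We begin with two continuations. The following lemma gives two paths a common starting point while preserving a weighted average of their scaled trades.

**Lemma 1.** *Let $S^0,S^1$ be admissible paths on $[0,h]$, let $0<q<1$, and let $\sigma=\max_{1\le t\le h}\sigma_t$. There are admissible paths $R^0,R^1$, with levels in $[0,\alpha E]$, such that*
$$R^0_0=R^1_0=\alpha\bigl(qS^1_0+(1-q)S^0_0\bigr),\qquad R^j_h=\alpha S^j_h\quad(j=0,1),$$
*and*
$$q\Pi(R^1)+(1-q)\Pi(R^0)\ge\alpha\bigl[q\Pi(S^1)+(1-q)\Pi(S^0)\bigr]-\alpha E\sigma/4 .$$

*Proof.* Write $x^j_t$ for the trades of $S^j$, and put $d_t=S^1_t-S^0_t$. Exchanging the paths, and $q$ with $1-q$, if necessary, we may assume $d_0\ge0$. Let $K=1/\alpha\ge1$ and define
$$\kappa_t=\min\Bigl\{\frac{KP_i-x^1_t}{1-q},\ \frac{KP_o+x^0_t}{q}\Bigr\}.$$
The two terms are at least $P_i-x^1_t$ and $P_o+x^0_t$ respectively, so
$$\kappa_t\ge(x^0_t-x^1_t)^+. \tag{5}$$

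We claim that $\sum_t\kappa_t\ge d_0$. Let $A$ be the set of times at which the first term attains the minimum, and let $G,a,b,r,w$ correspond to this pattern. Put
$$z^1=\sum_{t\in A}(P_i-x^1_t),\qquad z^0=\sum_{t\notin A}(P_o+x^0_t).$$
Every summand is nonnegative. The rate constraints give, for all $t$,
$$E\ge S^1_t\ge S^1_0+G_t-z^1,\qquad 0\le S^0_t\le S^0_0+G_t+z^0 .$$
Apply the first at the maximum of $G$ and the second at its minimum. Then
$$d_0\le E-r+z^0+z^1.$$
On the other hand, by (2),
$$\sum_t\kappa_t=\frac{(K-1)a+z^1}{1-q}+\frac{(K-1)b+z^0}{q}\ge(K-1)w+z^0+z^1 .$$
Since $\alpha\le\rho$, we have $(K-1)w\ge E-r$. This proves the claim.

Now let $e_t=(d_0-\kappa_1-\dots-\kappa_t)^+$, so that $e_0=d_0$ and $e_h=0$. Define
$$R^1_t=\alpha\bigl(S^1_t-(1-q)e_t\bigr),\qquad R^0_t=\alpha\bigl(S^0_t+qe_t\bigr).$$
These paths have the required end points. By (5), $e_t\le d_t$ whenever $e_t>0$. Hence both $R^j_t$ lie between $\alpha S^0_t$ and $\alpha S^1_t$, and so in $[0,\alpha E]$.

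Put $\delta_t=e_{t-1}-e_t\in[0,\kappa_t]$. The trades of $R^1$ and $R^0$ are
$$\alpha\bigl(x^1_t+(1-q)\delta_t\bigr)\in[\alpha x^1_t,P_i],\qquad \alpha\bigl(x^0_t-q\delta_t\bigr)\in[-P_o,\alpha x^0_t],$$
so both paths are admissible.

Finally, the weighted cost of these two trades exceeds $qC_t(\alpha x^1_t)+(1-q)C_t(\alpha x^0_t)$ by at most $\alpha q(1-q)\delta_t\sigma_t$. Summed over $t$, the excess is at most $\alpha q(1-q)d_0\sigma\le\alpha E\sigma/4$. Convexity and $C_t(0)=0$ give $C_t(\alpha x)\le\alpha C_t(x)$, which completes the proof. ∎

Let $U_{t,t'}(s,y)$ be the greatest profit of an admissible path from level $s$ at time $t$ to level $y$ at time $t'$, with value $-\infty$ if there is no such path. This function is concave and upper semicontinuous in $(s,y)$. Scaling a path shows that
$$U_{t,t'}(\alpha s,\alpha y)\ge\alpha U_{t,t'}(s,y). \tag{6}$$
Put $W_t(y)=U_{0,t}(0,y)$, which is finite on $J_t=[0,\min(E,tP_i)]$. Then $V=W_T(0)$.

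For the $k$th overlap, with $\tau=kL$, define
$$f_k(s,y)=\alpha W_\tau(s)+U_{\tau,\tau+h}(\alpha s,\alpha y)-\alpha W_{\tau+h}(y),\qquad s\in J_\tau,\ y\in J_{\tau+h}.$$
This measures the margin over the scaled perfect-foresight store if we pass through level $\alpha s$ and the right level at time $\tau+h$ turns out to be $y$. It involves only costs known at time $\tau-L$.

**Lemma 2.** *There is an $s\in J_\tau$ such that $f_k(s,y)\ge-\alpha E\bar\sigma_k/4$ for all $y\in J_{\tau+h}$.*

*Proof.* For each $y$, the set $Q_y$ of those $s$ satisfying the inequality is a compact interval. By (6), it contains the level at time $\tau$ of any path attaining $W_{\tau+h}(y)$. Compact intervals which meet in pairs have a common point, so it suffices to show that any two of these intervals meet.

Suppose that $Q_{y^0}$ and $Q_{y^1}$ are disjoint. Take paths $S^j$ attaining $W_{\tau+h}(y^j)$, and a point $s$ strictly between the two intervals. Then $s=qS^1_\tau+(1-q)S^0_\tau$ for some $0<q<1$. Lemma 1, applied on the overlap, and the concavity of $W_\tau$ give
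$$qf_k(s,y^1)+(1-q)f_k(s,y^0)\ge-\alpha E\bar\sigma_k/4 .$$
Thus $s$ belongs to one of the two intervals, a contradiction. ∎

The algorithm is now as follows. Put $s_0=0$. At time $(k-1)L$, for $k=1,2,\dots$, there are two possibilities.

(a) If $kL+h<T$, choose $s_k\in J_{kL}$ to maximise $\inf_yf_k(s,y)$. Follow an optimal path from the current level $\alpha s_{k-1}$ to the level $\alpha s_k$ at time $kL$.

(b) Otherwise all remaining costs are known. Follow an optimal path from the current level to $S_T=0$, and stop.

The maximum in (a) exists by upper semicontinuity. Let $\Pi_k$ be the profit up to time $kL$, and let $\Delta_k=(\alpha E/4)\sum_{j\le k}\bar\sigma_j$. We show by induction that each target is reachable and that
$$\Pi_k+U_{kL,t}(\alpha s_k,\alpha y)\ge\alpha W_t(y)-\Delta_k,\qquad kL+h\le t\le T,\quad y\in J_t. \tag{7}$$

For $k=0$, the inequality holds at every $t$, by (6). Suppose that it holds for $k-1$ and that case (a) applies. Since $h\le L$, we may take $t=kL$ and $y=s_k$. This shows that $\alpha s_k$ is reachable and that
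$$\Pi_k\ge\alpha W_{kL}(s_k)-\Delta_{k-1}.$$
Lemma 2 now gives (7) at $t=kL+h$. For a later $t$, take a path attaining $W_t(y)$, and let $y'$ be its level at time $kL+h$. Apply the inequality just proved to $y'$, and append the rest of the path scaled by $\alpha$. By (6), this gives (7).

At the last stage we take $t=T$ and $y=0$. We have thus proved the following result, which completes the proof of Theorem 1.

**Theorem 3.** *If $h\le L$ and $0<\alpha\le\rho$, the above algorithm is a policy with guarantee $(\alpha,\alpha E/4)$.*

Each path in (a) or (b) solves a problem with fixed initial and final levels, which is the problem treated in [1]. The only new step is the choice of final level, a concave maximisation in one variable. If the costs are piecewise linear, concavity of $U$ means that only the breakpoints of $W_{\tau+h}$ and the ends of its domain need be considered as values of $y$. The choice is then a linear programme.

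**Remark.** Every path constructed for the store in this argument has levels in $[0,\alpha E]$ and, outside the overlaps, trades in $\alpha X$. Theorem 3 therefore remains true if the store is restricted in these ways. We impose the restrictions on $U$ in $f_k$, in (7) and on the left of (6), and leave $W$ unchanged. Also, the first planning interval may be shorter than $L$, since for $k=0$ the inequality (7) holds at every $t$.

## IV. The "small" store

We now consider the price-taking, or "small", store of [1]. If it is lossless and $h\le L$, then $\rho$ is exactly the fraction of $V$ which can be guaranteed. We first evaluate $\rho$.

**Proposition 1.** *(a) Suppose that $P_i=P_o=P$ and $n=E/P\ge1$. Then*
$$\rho=\min\Bigl\{\frac hn,\ \frac{h^*}{h^*+n-1}\Bigr\},\qquad h^*=\begin{cases}2h&h\text{ even},\\ h+\sqrt{h^2-1}&h\text{ odd}.\end{cases} \tag{8}$$

*(b) In general, with filling and emptying times $D_i=E/P_i$ and $D_o=E/P_o$,*
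$$\rho\ge\rho_\infty:=\min\Bigl\{\frac h{D_i},\ \frac h{D_o},\ \frac{4h}{4h+D_i+D_o}\Bigr\}.$$
*If time is subdivided, so that $(h,P_i,P_o)$ is replaced by $(mh,P_i/m,P_o/m)$, then $\rho\to\rho_\infty$ as $m\to\infty$.*

*Proof.* (a) Take $P=1$. A pattern with $|a-b|=j$ has $w=h+\sqrt{h^2-j^2}$. Its range is at least $\max(j,1)$. This range is attained by starting in the majority direction and alternating for as long as possible. Hence
$$\frac1\rho-1=\max_j\frac{(n-\max(j,1))^+}{h+\sqrt{h^2-j^2}},$$
where $0\le j\le h$ and $j$ has the parity of $h$.

The smallest and largest $j$ give $(n-1)/h^*$ and $(n-h)^+/h$. Let $\lambda$ be the greater of these. Then $n\le1+2h\lambda$ and $n\le h+h\lambda$. For $2\le j\le h$, combine these inequalities with weights $\theta=(h-j)/(h-1)$ and $1-\theta$ to obtain
$$n-j\le\lambda(h+h\theta).$$
The inequality $h^2(h-j)\le(h-1)^2(h+j)$ holds at $j=2$, and hence for larger $j$. It implies $h\theta\le\sqrt{h^2-j^2}$. Thus the maximum is $\lambda$, which gives (8).

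(b) Put $\lambda=1/\rho_\infty-1$, and let $a=kP_i$ and $b=(h-k)P_o$ for real $k\in[0,h]$. The function $\lambda(\sqrt a+\sqrt b)^2+|a-b|$ is concave in $k$ on each side of the point where
$$a=b=hE/(D_i+D_o).$$
It is at least $E$ at that point and at both ends, and so everywhere. Since $r\ge|a-b|$, we obtain $\rho\ge\rho_\infty$.

Conversely, the two constant patterns give $\rho\le\min(h/D_i,h/D_o)$. After subdivision, the pattern which buys exactly when $G_{t-1}\le0$ has $r\le(P_i+P_o)/m$. For this pattern $a$ and $b$ tend to $hE/(D_i+D_o)$, which gives the third term. ∎

In the limit of short periods, a store of duration $D=D_i=D_o$ therefore has
$$\rho=\min\Bigl\{\frac hD,\ \frac{2h}{2h+D}\Bigr\}.$$
There are two regimes, which meet at $h=D/2$ and $\rho=1/2$. With shorter notice, the worst case is a sudden price move for which the store cannot fill or empty in time. With longer notice, it is an oscillation which conceals the direction prices will eventually take.

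For the next two theorems we assume linear costs, $P_i=P_o=P$ and $n=E/P\ge1$. Note that a policy for $L=1$ is also available for any larger $L$.

Call a policy *ordinal* if its decisions are unchanged when a strictly increasing function is applied to all the prices. The importance of price order for storage has recently been studied empirically, and for a relaxed model, in [11].

In the present model, perfect-foresight solutions depend on nothing else. By [1, Theorem 1], and linear programming duality for the converse, a path with given end points is optimal exactly when there are reference values $\mu_t$ such that

- $x_t$ minimises $(p_t-\mu_t)x$ over the allowed trades;
- $\mu_{t+1}>\mu_t$ only if $S_t=E$, and $\mu_{t+1}<\mu_t$ only if $S_t=0$.

These conditions are preserved when the same strictly increasing function is applied to $p$ and $\mu$. This remains so if the rate limits vary with time. In particular, repeatedly optimising towards a final level fixed in advance is an ordinal policy, provided ties are broken without reference to prices.

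**Theorem 4.** *For linear costs, equal rates, $n\ge1$ and any $L,h\ge1$, the greatest fraction of $V$ guaranteed by an ordinal policy is $h/(h+n-1)$.*

*Proof.* Take $P=1$. In the first example in the proof of Theorem 1, let $A$ consist of the odd times, so that $s^1=n-1$, $s^0=0$ and $a+b=h$. For an ordinal policy, $s$ does not depend on $q$. Let $q\to0$ in the first inequality of (4) and $q\to1$ in the second. Adding gives $h\ge\alpha(h+n-1)$.

For the converse we use averaging fixed horizon control [12], [7]. Write the profit of a feasible path as $\sum_{t=1}^{T-1}S_t(p_{t+1}-p_t)$. For each residue $j$ modulo $h$, remove the rate constraint at those times $t\equiv j$ with $1<t<T$. The relaxed problem has value at least $V$, and separates into problems for blocks of at most $h$ consecutive levels.

The prices needed for a block are known when its first level is chosen. Each block problem is itself a storage problem with empty end points, so its set of solutions depends only on the order of these prices. Choose the lexicographically least solution.

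Now average the $h$ resulting paths. At any time at most one of them is free of the rate constraint, so the average has $|x_t|\le(h-1+n)/h$. Scaling it by $h/(h+n-1)$ gives the required policy. ∎

Suppose that $h$ is even and $(n+1)/2\le h\le L$. Comparison with (8) shows that an ordinal policy needs notice $2h$ to match the guarantee of our algorithm with notice $h$.

When announcements are more frequent, so that $h>L$, the overlaps intersect. Here we obtain bounds rather than an exact value.

**Theorem 5.** *For linear costs, equal rates, $n\ge1$ and any $L,h\ge1$, let $\rho_L$ be the supremum of the fractions of $V$ which can be guaranteed. Then*
$$\frac h{h+n-1}\le\rho_L\le\rho,\qquad\text{and}\qquad \rho_L\ge1-\frac{n-1}{2h-4}\quad\text{if }h\ge n+4 .$$
*In particular, for fixed $n$ and uniformly in $L$, we have $1-\rho_L=(n-1)/(2h)+O(h^{-2})$ as $h\to\infty$.*

*Proof.* The first two inequalities follow from Theorems 4 and 2. For the third, let $g$ be the least even integer with $g\ge(n+1)/2$, and put $M=h+1-g$. Then $2g<n+5\le h+1$, so $g\le M$.

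Apply the Remark with notice $g$, announcement interval $M$, and $\alpha=2g/(2g+n-1)$, which is the value given by (8) for notice $g$. Divide the resulting path by $\alpha$. We obtain a path in $[0,E]$ with profit at least $V$. Its trades have size at most $P$ outside its overlaps, and at most $P\bigl(1+(n-1)/(2g)\bigr)$ inside them. Each decision uses prices at most $M+g-1=h$ periods ahead.

Construct $M$ such paths, with first planning intervals of lengths $1,\dots,M$. Each time lies in an overlap for at most $g$ of them. Their average thus has trades of size at most $P\bigl(1+(n-1)/(2M)\bigr)$. After scaling, it guarantees the fraction
$$1-\frac{n-1}{2M+n-1}.$$
Finally, $2M+n-1=2h+1+n-2g>2h-4$. ∎

The condition $h\le L$ in Theorem 1 cannot simply be omitted. Take $L=1$, $h=2$, $E=3$ and $P=1$, so that $\rho=2/3$. The price sequences
$$(2,2,1,4,4,4,4,4),\qquad(2,2,1,4,0,4,4,4),\qquad(2,2,1,4,0,0,0,0)$$
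have values at least $7$, $11$ and $3$. A policy has the same $s=S_2$ in all three, and the same $x=x_3$ in the last two. Its profits are therefore at most
$$2s+3,\qquad 2s+3x+4,\qquad 4-2s-x.$$
With weights $2,1,3$, these sum to $22$, while the values sum to at least $34$. Hence $\rho_1\le11/17<2/3$.

Nor can the deduction in (1) be omitted for a small store of any efficiency $0<\eta<1$, whatever $L$ and $h$ may be. Let the buying price be $\gamma^t$ and the selling price $\eta\gamma^t$, where $\gamma>1$ and $\eta\gamma^{L+h}<1$. For large $T$ we have $V>0$, so a policy guaranteeing a positive fraction of $V$ must make a first purchase, at time $t$ say. Now freeze prices from time $t+L+h$ onwards. The decisions up to time $t$ are unchanged. Every purchase costs at least $\gamma^t$ per unit and every sale brings in less, so the policy makes a loss.

To illustrate the results, suppose that the store may trade at half-hourly prices published at 13:00 for the following day. Then $L=48$ and $h=22$. For a lossless store with equal rates, the guaranteed fractions are as follows.

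| Time to fill (hours) | $n$ | Best policy | Best ordinal policy |
|---|---|---|---|
| 2 | 4 | 0.936 | 0.880 |
| 5 | 10 | 0.830 | 0.710 |
| 10 | 20 | 0.698 | 0.537 |
| 24 | 48 | 0.458 | 0.319 |
| 100 | 200 | 0.110 | 0.100 |

The second row corresponds to the Dinorwig example of [1]. With the efficiency $\eta=0.75$ used there, and positive prices, our algorithm earns at least 83% of that inefficient store's value, less a daily deduction. This deduction is about $0.052E$ times the highest buying price in the day's overlap.

## V. Commentary and conclusions

We have determined what a store can guarantee when the notice it receives is no longer than the interval between announcements. For a lossless price-taker, the answer depends only on the notice and on the times needed to fill and to empty. Inefficiency and market impact add a deduction which depends only on the spreads during the overlaps. Each such spread is known before the corresponding target level is chosen.

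The exact guarantee for $h>L$ remains open. Theorem 5 determines the loss to first order for long notice, and the example following it shows that (3) is not the answer in general. We do not know whether this discrepancy persists as time is subdivided.

We have also assumed that announced prices are exact and that the store does not leak. Finally, these are worst-case results, and a regular daily cycle may allow a store to do much better. The proof of Theorem 3 permits any target satisfying the inequality of Lemma 2. An operator may therefore choose within that interval using a price forecast, and keep the guarantee however wrong the forecast proves to be.
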